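\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\ft}{\mathit{ft}}
\newcommand{\Exc}{\mathit{Exc}}
\newcommand{\val}{\mathit{val}}
\newcommand{\fAbove}{\mathsf{above}}
\newcommand{\fSome}{\mathsf{some}}
\newcommand{\fNone}{\mathsf{none}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Cost of Crisping Fuzzy Graphs\\ for Simulations and Directed Simulations}
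\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations and directed simulations compare the behavior of vertices in labeled graphs. For fuzzy graphs, they can be computed directly or by \emph{crisping}: one map turns each fuzzy graph into an ordinary graph, so that the whole largest (directed) simulation between two fuzzy graphs can be read off from their images. Nguyen observed that the obvious crisping is slower than a direct algorithm by a factor of $l$, the number of degrees in use. We ask how much a better crisping can save. For fuzzy graphs with $n$ vertices, $m\le n^2$ edges and $l\le m/n^{1+\varepsilon}$ degrees, we prove that the smallest crisping with $s$ edge labels has size $\Theta(n\lceil\sqrt{l/s}\,\rceil)$, where the size bounds the numbers of vertices and of vertex labels. The lower bound is unconditional and holds for arbitrary maps. In this range, crisping into fixed alphabets and then using the standard algorithms gives a time bound that exceeds the direct one by a factor $\Omega(\sqrt l/\log n)$. For all $l$ we prove the lower bound $\Omega(\sqrt{\min\{ln^2,mn\}/s}/\log^3n)$ on the size. An example based on Behrend's sets shows that, for simulations and polynomial $l$, our hard instances cannot yield more than $n^{3/2+o(1)}$.
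\end{abstract}

\section{Introduction}

A vertex $x'$ of a labeled graph simulates a vertex $x$ if it has all labels of $x$ and can answer every move of $x$, repeatedly. Directed simulations~\cite{KR} also require $x$ to answer the moves of $x'$. In a fuzzy graph, edges and labels hold to a degree, and a move must be answered by a move of at least the same degree.

Nguyen~\cite{N20} showed that the largest crisp simulation and the largest crisp directed simulation between two fuzzy graphs can be computed in time $O((m+n)n)$, for $n$ vertices and $m$ nonzero edges. The case for designing such an algorithm rests on a comparison with the indirect route, which is to \emph{crisp} the graphs and call an algorithm for ordinary graphs. The crisping considered in~\cite{N20} introduces one edge label for each of the $l$ degrees in use and leads to the bound $O(l(m+n)n)$.

That comparison concerns one particular crisping. A degree has only about $\log l$ bits, and a few crisp vertices suffice to compare two numbers written in binary. One might therefore expect a better crisping to lose only logarithmic factors. This would reduce the fuzzy algorithms to the classical ones, and would carry any later progress on crisp graphs over to fuzzy graphs. We show that no such crisping exists. The following works are the nearest to this question.

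\begin{itemize}
\item Bloom and Paige~\cite{BP} and Henzinger {\em et al.}~\cite{HHK} compute simulations on crisp graphs with $N$ vertices and $M$ edges in time $O((M+N)N)$. Nguyen~\cite{N18} obtains this bound for directed simulations. Later algorithms for nondeterministic fuzzy transition systems~\cite{N24} and for fuzzy directed simulations~\cite{N26} keep working with fuzzy structures.

\item De Nicola and Vaandrager~\cite{DV} translate between edge-labeled and vertex-labeled graphs, and Reniers and Willemse~\cite{RW} show that these translations respect simulation equivalence. Moving the edge labels of Nguyen's crisping onto new vertices in this manner gives $O(nl)$ vertices.

\item Cairo and Rizzi~\cite{CR} reduce Boolean matrix multiplication to computing simulations. Groote and Martens~\cite{GM} derive a quadratic time lower bound from the Strong Exponential Time Hypothesis. These results concern crisp graphs and do not measure the cost of the degrees.

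\item The only earlier lower bound on crispings that we know of is the counting argument. There are at most $(l+1)^{O(n^2)}$ fuzzy graphs, so for fixed alphabets counting cannot show that more than $O(n\sqrt{\log(l+1)})$ vertices are needed.
\end{itemize}

We let a crisping be an arbitrary map, applied to each of the two graphs separately, that preserves the whole largest (directed) simulation. Let $s$ be its number of edge labels, and let its size $N$ bound its numbers of vertices and of vertex labels. For $n\le m\le n^2$ and fixed $\varepsilon>0$, our results are as follows.

\begin{itemize}
\item If $l\le m/n^{1+\varepsilon}$, the least possible size is
\[ N=\Theta\bigl(n\bigl\lceil\sqrt{l/s}\,\bigr\rceil\bigr), \]
both for simulations and for directed simulations (Theorems~\ref{thm:upper} and~\ref{thm:main}). In particular, every crisping has $sN^2=\Omega(ln^2)$. Here $sN^2$ is the size of the adjacency array of the crisp graph, and in this measure the crisping of~\cite{N20} is optimal.

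\item In the same range, every crisping into fixed alphabets has $(M+N)N=\Omega(\sqrt l\,mn/\log n)$, where $M$ bounds its number of edges (Corollary~\ref{cor:time}). So the bound $O((m+n)n)$ of~\cite{N20} cannot be derived in this way from the bounds of~\cite{BP,HHK,N18} once $l$ grows faster than $\log^2n$.

\item For every $l$ we have $sN^2=\Omega(\min\{ln^2,mn\}/\log^6n)$. For dense graphs, $l\ge n$ and fixed $s$, this is $N\ge n^{3/2-o(1)}$. For simulations and polynomial $l$, our hard instances cannot give a larger exponent (Theorem~\ref{thm:behrend}).
\end{itemize}

These are bounds on reductions. They do not restrict the running time of algorithms that work on the fuzzy graphs directly.

Three known ideas enter the proofs: the canonical form of a graph up to simulation equivalence~\cite{BG}, the merge-and-reduce method for maintaining samples~\cite{Mat,BCEG}, and Behrend's sets~\cite{Beh} used in the manner of Ruzsa and Szemer\'edi~\cite{RS}. The upper bound uses the familiar device of splitting a letter between the two ends of an edge. The main contribution is the lower bound.

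Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:upper} constructs small crispings, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:limit} shows where the method stops, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Logarithms are binary, and $[r]=\{1,\dots,r\}$. Let $\Sigma_v$ and $\Sigma_e$ be fixed, finite, nonempty alphabets. As in~\cite{N20}, a \emph{fuzzy graph} $G=\tuple{V,E,L}$ has vertices $V$, edge degrees $E:V\times\Sigma_e\times V\to[0,1]$ and label degrees $L:V\to(\Sigma_v\to[0,1])$. A graph, over any alphabets, is \emph{crisp} if all its degrees are $0$ or $1$. We then view $L(x)$ as a set.

A relation $Z\subseteq V\times V'$ is a \emph{simulation} between $G$ and $G'=\tuple{V',E',L'}$ if every $\tuple{x,x'}\in Z$ satisfies the first two conditions below. It is a \emph{directed simulation} if the third holds as well.
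\begin{itemize}
\item \emph{Labels:} $L(x)\le L'(x')$ pointwise.
\item \emph{Forward:} if $E(x,e,y)>0$, there is $y'$ with $\tuple{y,y'}\in Z$ and $E'(x',e,y')\ge E(x,e,y)$.
\item \emph{Backward:} if $E'(x',e,y')>0$, there is $y$ with $\tuple{y,y'}\in Z$ and $E(x,e,y)\ge E'(x',e,y')$.
\end{itemize}
Both kinds of relations include the identity and are closed under unions and composition. We treat them together. Throughout, ``simulation'' means the kind under consideration, and clauses marked ``directed case'' are omitted for ordinary simulations. We write $x\preceq x'$ if some simulation contains $\tuple{x,x'}$.

Fix a \emph{scale} $0=d_0<d_1<\dots<d_l=1$. Let $\cG(n,m,l)$ be the class of fuzzy graphs with at most $n$ vertices, at most $m$ nonzero edges, and degrees from the scale. A \emph{crisping} of this class is a map $\Phi$ with the following properties.
\begin{itemize}
\item Each $\Phi(G)$ is a finite crisp graph whose vertices include those of $G$. Its alphabets $\Gamma_v$ and $\Gamma_e\neq\emptyset$ are the same for all $G$.
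\item For all $G,G'$ in the class and all $x\in V$ and $x'\in V'$, we have $x\preceq x'$ between $G$ and $G'$ iff $x\preceq x'$ between $\Phi(G)$ and $\Phi(G')$.
\end{itemize}
We put $s=|\Gamma_e|$. The \emph{size} of $\Phi$ is the least $N$ such that $|\Gamma_v|\le N$ and each $\Phi(G)$ has at most $N$ vertices. Clearly $N\ge n$.

\begin{example}
Keep the vertices of $G$. Put an edge labeled $\tuple{e,t}$ from $x$ to $y$ whenever $E(x,e,y)\ge d_t>0$, and give $x$ the label $\tuple{p,t}$ whenever $L(x)(p)\ge d_t>0$. This is the crisping of~\cite{N20}. For $l\le n$ it has $s=\Theta(l)$ and $N=\Theta(n)$.
\end{example}

\begin{remark}\
\begin{enumerate}
\item The map $\Phi$ may depend on $n$, $m$ and the scale in any way. No bound is placed on the cost of computing it.
\item A map that sees both graphs could simply compute the answer. With unlimited vertex labels, the label of $x$ could list everything that $x$ simulates. Some restriction is thus needed on both points.
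\item Procedures that first collect the degrees occurring in the input are covered too. Pad every graph with $l$ isolated vertices whose labels use all the degrees.
\end{enumerate}
\end{remark}

Fix $\Gamma_v$ and $\Gamma_e$. The relation $\preceq$ is a pre-order on the vertices of all finite crisp graphs. We call its equivalence classes $[v]$ \emph{types}. They form a partially ordered set $\tuple{\cU,\le}$. For $\tau=[v]$, let $L(\tau)=L(v)$. Let $\Next_e(\tau)$ consist of the maximal types among the $e$-successors of $v$ and, in the directed case, also the minimal ones. The next proposition is essentially the canonical form of~\cite{BG}.

\begin{proposition}\label{prop:types}
These definitions do not depend on the choice of $v$, so they make $\cU$ a crisp graph. The order $\le$ is the largest simulation between $\cU$ and itself. A finite crisp graph with a vertex of type $\tau$ has a vertex of each type reachable from $\tau$ in $\cU$.
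\end{proposition}

\begin{proof}
Let $[v]=[w]$. Then $L(v)=L(w)$. By the forward condition, the types of the $e$-successors of $v$ and of $w$ generate the same downward closed set, so they have the same maximal elements. In the directed case, the backward condition gives the same for minimal elements. This proves the first assertion, and the last one follows by induction on the length of a path.

The type of any successor of $v$ lies below a maximal one and above a minimal one. Hence, for a finite crisp graph $H$, the relations $\{\tuple{v,\tau}\mid [v]\le\tau\}$ and $\{\tuple{\tau,v}\mid\tau\le[v]\}$ are simulations between $H$ and $\cU$ and between $\cU$ and $H$. Composing with them shows that $[v]\preceq[w]$ in $\cU$ iff $v\preceq w$.
\end{proof}

\section{Constructing Small Crispings}\label{sec:upper}

Let $\Gamma_e=[s]$ and $b=\lceil\sqrt{|\Sigma_e|\,l/s}\,\rceil$. Give the pairs $\tuple{e,t}\in\Sigma_e\times[l]$ distinct \emph{codes} $\tuple{\alpha,e',\gamma}$ with $1\le\alpha\le b<\gamma\le2b$ and $e'\in[s]$. Let $\Gamma_v$ be $\Sigma_v$ with four new labels $\mathit{main}$, $\mathit{tag}$, $\mathit{end}$ and $\mathit{on}$. The graph $\Phi(G)$ has the following parts, in which edges have the label $1$ unless stated otherwise.
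\begin{itemize}
\item \emph{Tags} $z_{2b}\to\dots\to z_0$. All are labeled $\mathit{tag}$, and $z_0$ is also labeled $\mathit{end}$.
\item For $p\in\Sigma_v$, \emph{counters} $c_{p,l}\to\dots\to c_{p,0}$, with a loop at $c_{p,0}$. All are labeled $p$, and all except $c_{p,0}$ are also labeled $\mathit{on}$.
\item For $x\in V$ and $0\le i\le2b$, a vertex $\tuple{x,i}$ labeled $\mathit{main}$, with an edge to $z_i$. We identify $\tuple{x,0}$ with $x$.
\item Edges $x\to\tuple{x,\alpha}$ and $\tuple{x,\gamma}\to x$ for $1\le\alpha\le b<\gamma\le2b$, and an edge $x\to c_{p,t}$ when $L(x)(p)=d_t$.
\item An $e'$-edge $\tuple{x,\alpha}\to\tuple{y,\gamma}$ whenever $\tuple{\alpha,e',\gamma}$ is the code of $\tuple{e,t}$ and $E(x,e,y)\ge d_t$.
\end{itemize}

\begin{theorem}\label{thm:upper}
For all $n,m,l,s\ge1$, the map $\Phi$ is a crisping of $\cG(n,m,l)$, both for simulations and for directed simulations. It has $s$ edge labels, $O(1)$ vertex labels and size $O(n\lceil\sqrt{l/s}\,\rceil+l)$.
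\end{theorem}

\begin{proof}
The size is clear. Let $Z$ be a simulation between $G$ and $G'$. Take the pairs $\tuple{\tuple{x,i},\tuple{x',i}}$ with $\tuple{x,x'}\in Z$, the pairs $\tuple{z_i,z_i}$, and the pairs $\tuple{c_{p,t},c_{p,t'}}$ with $t\le t'$. They form a simulation between $\Phi(G)$ and $\Phi(G')$, because the forward and backward conditions for $Z$ supply the answers to the coded edges.

Conversely, the labels prevent $\preceq$ from mixing main vertices, tags and counters. We have $z_i\preceq z_{i'}$ only if $i=i'$, and $c_{p,t}\preceq c_{p',t'}$ only if $p=p'$ and $t\le t'$. Hence $\tuple{x,i}\preceq\tuple{x',i'}$ implies $i=i'$.

Suppose that $x\preceq x'$ between the crisp graphs. The counters give $L(x)\le L'(x')$. Let $E(x,e,y)=d_t>0$, and let $\tuple{\alpha,e',\gamma}$ be the code of $\tuple{e,t}$. The path $x\to\tuple{x,\alpha}\to\tuple{y,\gamma}\to y$ must be answered by a path $x'\to\tuple{x',\alpha}\to\tuple{y',\gamma}\to y'$ with middle label $e'$ and $y\preceq y'$. So $E'(x',e,y')\ge d_t$. The backward condition is symmetric. Thus the restriction of $\preceq$ to $V\times V'$ is a simulation between $G$ and $G'$.
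\end{proof}

\section{Proving the Lower Bound}\label{sec:lower}

\subsection{The Skeleton of the Proof}\label{sec:skeleton}

We first describe the hard graphs and reduce the lower bound to a statement about types.

Let $k=2^\kappa\ge2$ and $1\le w\le k/2$. A \emph{vector} is an element $u$ of $\{0,\dots,l\}^k$, with coordinates $0,\dots,k-1$. Vectors are ordered pointwise, and $\|u\|$ is the sum of the entries. We write $\one_J$ and $\one_j$ for the indicator vectors of $J$ and $\{j\}$. An \emph{atom} is a vector $t\one_j$ with $t\in[l]$. A vector $u$ is \emph{admissible} if there is $t\in\{0,\dots,k\}$ such that $u_j=0$ for all $j\ge t$, and $u_j<l$ for at most $w$ coordinates $j<t$. Admissibility serves only to keep the graphs sparse.

The hard graphs use one edge label and one vertex label $p$. Their common part has a vertex $y_\omega$ for each word $\omega$ of length at most $\kappa$ that has the form $\circ^i$ or $*^i\omega'$ with $\omega'\in\{0,1\}^*$. There are fewer than $4k$ such words. For each nonempty word $a\omega$, add a vertex $y'_{a\omega}$ and edges $y_{a\omega}\to y'_{a\omega}\to y_\omega$ of degree $1$. The label $p$ has degree $1$ at $y_{a\omega}$ if $a\in\{0,*\}$, and at $y'_{a\omega}$ if $a\in\{1,*\}$. Elsewhere it has degree $0$.

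Write numbers with the least significant bit first, and read $*$ as a wildcard. Then the words of length $\kappa$ denote the dyadic intervals $I\subseteq\{0,\dots,k-1\}$, with $\circ^\kappa$ denoting $\emptyset$. Each of the vertices $y_I$ starts a single path of length $2\kappa$. Comparing labels along these paths gives $y_I\preceq y_J$ iff $I\subseteq J$.

For a vector $u$, let $x_u$ be an unlabeled vertex with these edges:
\begin{itemize}
\item an edge of degree $1$ to $y_\emptyset$;
\item an edge of degree $1$ to $y_I$, for each maximal dyadic interval $I$ on which $u$ equals $l$;
\item an edge of degree $d_{u_j}$ to $y_{\{j\}}$, for each $j$ with $0<u_j<l$.
\end{itemize}
The forward condition holds for $\tuple{x_u,x_{u'}}$ iff $u\le u'$. The backward condition always holds, thanks to the edge to $y_\emptyset$. So $x_u\preceq x_{u'}$ iff $u\le u'$.

If $u$ is admissible, it equals $l$ on at most $w+1$ runs of coordinates, and each run contains at most $2\kappa$ maximal dyadic intervals. Hence $x_u$ has at most $6\kappa w$ edges. This also holds for atoms. A \emph{hard graph} consists of the common part and at most $k$ vertices $x_u$, where each $u$ is admissible or an atom. It has at most $9k$ vertices and $14\kappa wk$ edges.

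\begin{lemma}\label{lem:common}
Let $\Phi$ be a crisping of size $N$ of a class $\cG(n,m,l)$ with $n\ge9k$ and $m\ge14\kappa wk$, and let $r=\lfloor N/k\rfloor$. There are a map $\varphi$ from admissible vectors and atoms to $\cU$, and a set $C\subseteq\cU$ with $|C|\le N$, such that:
\begin{enumerate}
\item[(a)] $\varphi(u)\le\varphi(u')$ iff $u\le u'$;
\item[(b)] for each admissible $u$, there is a set $P(u)$ of at most $r$ types that contains $\varphi(u)$, and all successors of its members lie in $P(u)\cup C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(u)$ be the type of $x_u$ in $\Phi(G)$, for any hard graph $G$ containing $x_u$. The definition of a crisping shows that this does not depend on $G$ and that (a) holds.

Choose admissible vectors $u^1,\dots,u^k$ in turn. At step $i$, maximize the number of types that are reachable from $\varphi(u^i)$ but not from the earlier choices. One hard graph contains all the $x_{u^i}$, so by Proposition~\ref{prop:types} at most $N$ types are reached in total. Hence some step adds at most $r$ types. Let $C$ be the set of types reached before that step. It is closed under successors.

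By maximality, every admissible $u$ has at most $r$ types outside $C$ that are reachable from $\varphi(u)$. Let $P(u)$ be the set of these types if $\varphi(u)\notin C$, and $\{\varphi(u)\}$ otherwise.
\end{proof}

For the next two subsections, fix any $\varphi$, finite $C$ and $r$ that satisfy (a) and (b). The remaining argument runs as follows.
\begin{enumerate}
\item The types in $P(u)$ are described by the edges among them and by their relations to $C$, which we call features. There are only $O(sr^2)$ possible edges, so for small $r$ nearly all information about $u$ lies in the features.
\item We raise $u$ in many small steps and map all the sets $P(u)$ into the last one. The features in use then form an increasing sequence of sets. If half of the steps add many features, there must be about $kl$ features in all.
\item The obstacle is that features can be reused, as the low bits of a binary counter are. We show that a step can be cheap only if the final description also overstates many coordinates that the step left alone.
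\item We hold a small sample of such coordinates still until the end. The final description is exact on them, so many steps are expensive.
\end{enumerate}

\subsection{Templates}

The set $\cF$ of \emph{features} consists of the following objects, for $p\in\Gamma_v$, $c\in C$ and $e\in\Gamma_e$. A type $\tau$ has the feature
\begin{itemize}
\item $p$, if $p\in L(\tau)$;
\item $\fAbove(c)$, if $c\le\tau$;
\item $\fSome(e,c)$, if $c\le\tau'$ for some $\tau'\in\Next_e(\tau)$;
\item (directed case) $\fNone(e,c)$, if $\tau'\le c$ for no $\tau'\in\Next_e(\tau)$.
\end{itemize}
Let $\ft(\tau)$ be the set of features of $\tau$. Since $\le$ is a simulation, $\tau\le\theta$ implies $\ft(\tau)\subseteq\ft(\theta)$. Note that $|\cF|\le|\Gamma_v|+(2s+1)|C|$. Put $\sigma=sr^2$.

A \emph{template} is a pair $B=\tuple{A,S}$ with $A\subseteq[r]\times\Gamma_e\times[r]$ and $S\subseteq[r]\times\cF$. For $R\subseteq\cU\times[r]$, let
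\[ I(R)=\{\tuple{q,\psi}\mid \psi\in\ft(\tau)\text{ for some }\tuple{\tau,q}\in R\}. \]
Given $B$, we write $\tau\sqsubseteq_R q$ if $\tau\le\theta$ for some $\tuple{\theta,q}\in R$, or $\tau\le c$ for some $\tuple{q,\fAbove(c)}\in S$. This property passes from $\tau$ to smaller types.

We call $R$ a \emph{match} for $B$ if $I(R)\subseteq S$ and the following hold for all $\tuple{\tau,q}\in R$ and $e\in\Gamma_e$.
\begin{itemize}
\item[(M1)] Each $\tau'\in\Next_e(\tau)$ satisfies $\tau'\sqsubseteq_Rq'$ for some $\tuple{q,e,q'}\in A$, or $\tau'\le c$ for some $\tuple{q,\fSome(e,c)}\in S$.
\item[(M2)] (Directed case.) For each $\tuple{q,e,q'}\in A$, some $\tau'\in\Next_e(\tau)$ satisfies $\tau'\sqsubseteq_Rq'$.
\end{itemize}
For $\tau'\in C$, condition (M1) follows from $I(R)\subseteq S$, since $\tau$ has the feature $\fSome(e,\tau')$.

The template $B$ \emph{covers} $\tau$ if $\tau\sqsubseteq_R1$ for some match $R$. For admissible $u$, a \emph{$u$-match} is a match $R\subseteq P(u)\times[r]$ with $\varphi(u)\sqsubseteq_R1$. Enlarging $S$ preserves matches, $u$-matches and covered types.

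\begin{lemma}\label{lem:exact}
For every admissible $u$, some template has a $u$-match and covers only types $\tau\le\varphi(u)$.
\end{lemma}

\begin{proof}
List $P(u)$ as $\tau_1,\dots,\tau_r$, with $\tau_1=\varphi(u)$ and with repetitions if necessary. Let $R=\{\tuple{\tau_q,q}\mid q\in[r]\}$, $S=I(R)$ and $A=\{\tuple{q,e,q'}\mid\tau_{q'}\in\Next_e(\tau_q)\}$. By (b), $R$ is a $u$-match for $\tuple{A,S}$.

Let $R^*$ be any match. By Proposition~\ref{prop:types}, it suffices to show that the union $Z$ of $\le$ and $\{\tuple{\tau,\tau_q}\mid\tau\sqsubseteq_{R^*}q\}$ is a simulation. Let $\tau\sqsubseteq_{R^*}q$. If $\tau\le c$ with $\tuple{q,\fAbove(c)}\in S$, then $\tau\le\tau_q$ and there is nothing to check. Otherwise $\tau\le\theta$ for some $\tuple{\theta,q}\in R^*$. Then $\ft(\tau)\subseteq\ft(\theta)\subseteq\ft(\tau_q)$, which gives the label condition.

For the forward condition, let $\tau'\in\Next_e(\tau)$. It lies below a member of $\Next_e(\theta)$. By (M1), either $\tau'\sqsubseteq_{R^*}q'$ with $\tau_{q'}\in\Next_e(\tau_q)$, or $\tau'\le c$ with $c$ below a member of $\Next_e(\tau_q)$. Either case gives an answer in $Z$.

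For the backward condition, an $e$-successor of $\tau_q$ is either some $\tau_{q'}$ with $\tuple{q,e,q'}\in A$, or some $c\in C$. In the first case, (M2) gives $\theta'\in\Next_e(\theta)$ with $\theta'\sqsubseteq_{R^*}q'$, and $\tau$ has an $e$-successor below $\theta'$. In the second case, $\tau_q$ lacks the feature $\fNone(e,c)$. So does $\tau$, which therefore has an $e$-successor below $c$.
\end{proof}

For admissible $u$ and $R'\subseteq\cU\times[r]$, define
\[ R'|u=\{\tuple{\tau,q}\in P(u)\times[r]\mid\tau\le\theta\text{ for some }\tuple{\theta,q}\in R'\}. \]
Monotonicity of features gives $I(R'|u)\subseteq I(R')$.

\begin{lemma}\label{lem:pull}
If $u\le u'$ are admissible and $R'$ is a $u'$-match for $B$, then $R=R'|u$ is a $u$-match for $B$.
\end{lemma}

\begin{proof}
We have $I(R)\subseteq I(R')\subseteq S$. We claim that $\tau\sqsubseteq_{R'}q$ implies $\tau\sqsubseteq_Rq$ for $\tau\in P(u)\cup C$. Only the case $\tau\le\theta$ with $\tuple{\theta,q}\in R'$ needs an argument. If $\tau\in P(u)$, then $\tuple{\tau,q}\in R$. If $\tau\in C$, then $\tuple{q,\fAbove(\tau)}\in I(R')\subseteq S$.

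Since $\varphi(u)\le\varphi(u')$, the claim gives $\varphi(u)\sqsubseteq_R1$. Now let $\tuple{\tau,q}\in R$, with $\tau\le\theta$ and $\tuple{\theta,q}\in R'$. As $\le$ is a simulation, (M1) and (M2) pass from $\theta$ to $\tau$, with $\sqsubseteq_{R'}$ in place of $\sqsubseteq_R$. The successors of $\tau$ lie in $P(u)\cup C$, so the claim completes the proof.
\end{proof}

\begin{lemma}\label{lem:trim}
If $R$ is a $u$-match for $\tuple{A,S}$, then it is a $u$-match for $\tuple{A,I(R)\cup X}$ for some $X\subseteq S$ with $|X|\le3\sigma$.
\end{lemma}

\begin{proof}
The requirement in (M1) depends only on $\tuple{q,e,\tau'}$ and uses at most one element of $S$. If $\tau'\in C$, it is met within $I(R)$. This leaves at most $\sigma$ triples, with $\tau'\in P(u)$. The requirement in (M2) depends only on $\tuple{\tau,e,q'}$ and also uses at most one element of $S$. Finally, $\varphi(u)\sqsubseteq_R1$ uses at most one. Let $X$ collect these at most $2\sigma+1$ elements.
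\end{proof}

\subsection{Constructing a Long Chain}

\begin{lemma}\label{lem:key}
Suppose that (a) and (b) hold. Let $K\ge\max\{k,r|\cF|\}$ and $0<\delta\le1/2$, and put $\lambda=\log(K+1)$ and $h=\log(kl)$. Then
\[ w\ge204\,\sigma\lambda h^3/\delta^2\qquad\text{implies}\qquad K\ge\frac{kl\log(1/\delta)}{96\,\lambda}. \]
\end{lemma}

The proof takes up this subsection. Assume the bound on $w$, and put
\[ \beta=6\sigma\lambda,\qquad g=\lfloor\beta/\log(1/\delta)\rfloor+1,\qquad\eta=\delta/(4h),\qquad f=\lceil\beta/\eta^2\rceil. \]
Here $g$ will bound the size of a step, and $f$ the size of a sample. We have $w\ge34\beta h^3/\delta^2$ and $1\le\log(1/\delta)\le\log k\le\beta$. Hence
\begin{equation}\label{eq:par}
\delta^g<2^{-\beta},\qquad g\le2\beta/\log(1/\delta),\qquad g\le\delta w/4,\qquad hf\le w/2.
\end{equation}

For admissible $u$, let $\cB(u)$ be the family of templates $\tuple{A,I(R)\cup X}$ with arbitrary $A$, $R\subseteq P(u)\times[r]$ and $|X|\le4\sigma$. Then
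\[ |\cB(u)|\le2^\sigma\,2^{r^2}(K+1)^{4\sigma}\le2^\beta. \]
The set of coordinates at which a template $B$ \emph{exceeds} $u$ is
\[ \Exc(B,u)=\{j\mid u_j<l\text{ and $B$ covers }\varphi((u_j+1)\one_j)\}. \]
It can only grow when $S$ grows. Whether it contains $j$ depends on $u$ only through $u_j$.

A \emph{chain} is a sequence $u^0\le\dots\le u^T$ of admissible vectors with $\|u^{t+1}\|\le\|u^t\|+g$. For $R\subseteq P(u^T)\times[r]$, put $R_T=R$ and $R_t=R_{t+1}|u^t$. Then $I(R_0)\subseteq\dots\subseteq I(R_T)$. The step from $u^t$ to $u^{t+1}$ is \emph{cheap} for $R$ if $|I(R_{t+1})\setminus I(R_t)|\le\sigma$. Let $\pi(R)$ be the fraction of cheap steps. It does not depend on any template.

A probability distribution $\mu$ on the coordinates \emph{audits} the chain with error $\xi$ if
\[ \mu(\Exc(B,u^T))\ge\tfrac{\delta}{2}\,\pi(R)-\xi \]
for every template $B$ and every $u^T$-match $R$ for $B$.

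\begin{lemma}[One step]\label{lem:step}
Let $u$ be admissible with $\|u\|\le kl/2$, and let $Y$ be a set of at most $w/2$ coordinates. There is a chain $u\le u'$ that is constant on $Y$ and is audited with error $0$ by some distribution.
\end{lemma}

\begin{proof}
At least $k/2\ge w$ coordinates have $u_j<l$. Let $O$ consist of the first $w$ of them. Raising coordinates in $O$ preserves admissibility: replace the threshold $t$ by $\max\{t,1+\max O\}$. Let $D=O\setminus Y$, so that $|D|\ge w/2$.

Let $J$ be the set of values of $g$ independent uniform samples from $D$. If $B$ exceeds $u$ at fewer than $\delta|D|$ coordinates of $D$, then $J\subseteq\Exc(B,u)$ has probability at most $\delta^g<2^{-\beta}$. By a union bound, we can fix $J$ so that every $B\in\cB(u)$ with $J\subseteq\Exc(B,u)$ exceeds $u$ at $\delta|D|$ or more coordinates of $D$. Let $u'=u+\one_J$, and let $\mu$ be uniform on $D\setminus J$.

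Let $R$ be a $u'$-match for an arbitrary template $B=\tuple{A,S}$. There is nothing to prove unless the step is cheap for $R$. In that case, take $B'=\tuple{A,I(R)\cup X}$ from Lemma~\ref{lem:trim}. It covers $\varphi(u')$, so $J\subseteq\Exc(B',u)$ by (a). Moreover, $I(R)\cup X$ is $I(R|u)$ together with at most $4\sigma$ elements, so $B'\in\cB(u)$. Hence $B'$ exceeds $u$ at $\delta|D|-g\ge\delta|D|/2$ or more coordinates of $D\setminus J$, and so does $B$. Since $u'=u$ on $D\setminus J$, we get $\mu(\Exc(B,u'))\ge\delta/2$.
\end{proof}

\begin{lemma}[Reduction]\label{lem:reduce}
If $\mu$ audits a chain with error $\xi$, then some distribution supported on at most $f$ coordinates audits it with error $\xi+\eta$.
\end{lemma}

\begin{proof}
Let $\mu'$ be the empirical distribution of $f$ independent samples from $\mu$. By Hoeffding's inequality~\cite{Hoe}, a fixed set $W$ has $\mu'(W)<\mu(W)-\eta$ with probability at most $\exp(-2\eta^2f)<2^{-\beta}$. So we can fix $\mu'$ such that this happens for none of the sets $\Exc(B',u^T)$ with $B'\in\cB(u^T)$.

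Let $R$ be a $u^T$-match for an arbitrary template $B$. Lemma~\ref{lem:trim} gives $B'\in\cB(u^T)$ for which the same $R$ is a $u^T$-match, with $\Exc(B',u^T)\subseteq\Exc(B,u^T)$. Therefore
\[ \mu'(\Exc(B,u^T))\ge\mu'(\Exc(B',u^T))\ge\mu(\Exc(B',u^T))-\eta\ge\tfrac\delta2\,\pi(R)-\xi-\eta.\qedhere \]
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Let $i\ge0$, let $u$ be admissible with $\|u\|+2^ig\le kl/2$, and let $Y$ be a set of coordinates with $|Y|+if\le w/2$. There is a chain of $2^i$ steps that starts at $u$, is constant on $Y$, and is audited with error $(i+1)\eta$ by a distribution supported on at most $f$ coordinates.
\end{lemma}

\begin{proof}
For $i=0$, apply Lemmas~\ref{lem:step} and~\ref{lem:reduce}. Let $i>0$ and $T=2^i$. The induction hypothesis for $u$ and $Y$ gives a chain ending at $u^{T/2}$ and a distribution $\mu_1$. Apply it again to $u^{T/2}$ and the union of $Y$ with the support of $\mu_1$. This gives a chain ending at $u^T$ and a distribution $\mu_2$. Concatenate the two chains.

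Let $R$ be a $u^T$-match for $B$. By Lemma~\ref{lem:pull}, $R_{T/2}$ is a $u^{T/2}$-match for $B$. Let $\pi_1$ and $\pi_2$ be the fractions of cheap steps in the two halves. Since $u^T=u^{T/2}$ on the support of $\mu_1$,
\begin{align*}
\mu_1(\Exc(B,u^T))&=\mu_1(\Exc(B,u^{T/2}))\ge\tfrac\delta2\,\pi_1-i\eta,\\
\mu_2(\Exc(B,u^T))&\ge\tfrac\delta2\,\pi_2-i\eta.
\end{align*}
Thus $(\mu_1+\mu_2)/2$ audits the whole chain with error $i\eta$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $T=2^i$ be the largest power of two with $Tg\le kl/2$. It exists because $g\le w\le k/2$. We have $i+1\le h$ and $T>kl/(4g)$. By~\eqref{eq:par}, Lemma~\ref{lem:merge} applies to $u=0$ and $Y=\emptyset$. It gives a chain of $T$ steps that is audited with error at most $h\eta=\delta/4$.

Take a template $B$ and a $u^T$-match $R$ from Lemma~\ref{lem:exact}. By (a), $\Exc(B,u^T)=\emptyset$. Hence $0\ge\frac\delta2\pi(R)-\frac\delta4$, that is, $\pi(R)\le1/2$. So at least $T/2$ steps each add more than $\sigma$ elements to the increasing sets $I(R_t)\subseteq[r]\times\cF$. By~\eqref{eq:par},
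\[ K\ge\frac{\sigma T}2\ge\frac{\sigma kl}{8g}\ge\frac{\sigma kl\log(1/\delta)}{16\beta}=\frac{kl\log(1/\delta)}{96\,\lambda}.\qedhere \]
\end{proof}

\subsection{The Size of a Crisping}

\begin{theorem}\label{thm:main}
Let $n\le m\le n^2$. Consider a crisping of $\cG(n,m,l)$, for simulations or for directed simulations, of size $N$ and with $s$ edge labels.
\begin{enumerate}
\item For fixed $\varepsilon>0$, if $l\le m/n^{1+\varepsilon}$, then $sN^2=\Omega(ln^2)$. In this range, the least size of a crisping with $s$ edge labels is $\Theta(n\lceil\sqrt{l/s}\,\rceil)$.
\item For every $l$, we have $sN^2=\Omega(\min\{ln^2,mn\}/\log^6n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge2^{18}$ and $0<\delta\le1/2$. We first prove that
\begin{equation}\label{eq:main}
l\le\frac{\delta^2m}{2\cdot10^4\,n\log^5n}\qquad\text{implies}\qquad sN^2\ge\frac{ln^2\log(1/\delta)}{3\cdot10^5\log n}.
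\end{equation}
Let $k$ be the largest power of two with $9k\le n$, and let $w=\lfloor m/(2n\log n)\rfloor$. Then $k>n/18$, $14\kappa wk\le m$ and $m/(4n\log n)\le w\le k/2$. Also $l\le n$ and $\log(1/\delta)\le\log n$.

Put $Q=sN^2/k^2$. If $Q>l$, the conclusion of~\eqref{eq:main} holds, so let $Q\le l$. Apply Lemma~\ref{lem:common}. We have $\sigma\le Q\le l$ and $r|\cF|\le(N/k)(2s+2)N\le4kQ$. Take $K=4kQ\ge k$. Then $\lambda\le2\log n$ and $h\le2\log n$, so
\[ 204\,\sigma\lambda h^3/\delta^2\le3264\,l\log^4n/\delta^2\le m/(4n\log n)\le w. \]
Lemma~\ref{lem:key} gives $Q\ge l\log(1/\delta)/(768\log n)$. As $sN^2=k^2Q\ge n^2Q/324$, this proves~\eqref{eq:main}.

For the first assertion, take $\delta=n^{-\varepsilon/3}$ and $n$ large enough. The statement about the least size follows from $N\ge n$ and Theorem~\ref{thm:upper}, since $l\le n$.

For the second, take $\delta=1/2$ and $l'=\min\{l,\lfloor m/(8\cdot10^4\,n\log^5n)\rfloor\}$. If $l'=0$, the bound follows from $N\ge n$. Otherwise, restrict the crisping to a scale with $l'$ nonzero degrees that includes $1$, and apply~\eqref{eq:main}.
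\end{proof}

\begin{corollary}\label{cor:time}
Fix $\varepsilon>0$ and the alphabets $\Gamma_v$ and $\Gamma_e$. Let $m\le n^2$ and $l\le m/n^{1+\varepsilon}$. If a crisping of $\cG(n,m,l)$ produces graphs with at most $N$ vertices and $M$ edges, then $(M+N)N=\Omega(\sqrt l\,mn/\log n)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $N=\Omega(n\sqrt l)$. It remains to show that $M+N=\Omega(m/\log n)$, for which we may assume $N\le m$.

Let $k$ be as in the last proof. Attach $k$ numbered vertices $x_u$ to the common part, where each $u\in\{0,l\}^k$ is zero outside the first $\min\{k,\lfloor m/n\rfloor\}$ coordinates. For large $n$, this gives $2^{\Omega(m)}$ graphs in $\cG(n,m,l)$. In any two of them, some pair of equally numbered vertices is inequivalent. Their images are thus pairwise non-isomorphic as graphs with $k$ numbered vertices. There are only $2^{O((M+N)\log n)}$ such graphs.
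\end{proof}

\section{The Limit of the Method}\label{sec:limit}

Lemma~\ref{lem:key} needs the number $\sigma$ of possible edges within $P(u)$ to be smaller than the number of coordinates. We show that this reflects a real change of behavior. With slightly more than $\sqrt k$ vertices, $k$ binary counters can run independently in one graph. This section concerns ordinary simulations only.

\begin{theorem}\label{thm:behrend}
For all $k\ge2$ and $l\ge1$ there are rooted crisp graphs $H_u$, for $u\in\{0,\dots,l\}^k$, such that the root of $H_{u'}$ simulates the root of $H_u$ iff $u\le u'$. They share two edge labels and $\sqrt k\,2^{O(\sqrt{\log k})}$ vertex labels, and each has $\sqrt k\,2^{O(\sqrt{\log k})}\log(l+1)$ vertices.
\end{theorem}

\begin{proof}
Let $D=\lceil\sqrt{\log k}\rceil+1$, $Q=\lceil k^{1/(2D-2)}\rceil$ and $\mathbb G=(\mathbb Z/3Q\mathbb Z)^D$. Then $|\mathbb G|=\sqrt k\,2^{O(\sqrt{\log k})}$. Following Behrend~\cite{Beh}, choose $Y\subseteq\{0,\dots,Q-1\}^D$ consisting of at least $Q^{D-2}/D$ points of the same Euclidean norm. Sums of three points of $Y$ do not wrap around in $\mathbb G$. By strict convexity,
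\begin{equation}\label{eq:convex}
y_1+y_2+y_3=3y\quad\text{implies}\quad y_1=y_2=y_3=y\qquad(y,y_1,y_2,y_3\in Y).
\end{equation}
Since $|\mathbb G||Y|\ge k$, after padding with zeros we may index the coordinates by the pairs $j=\tuple{x,y}\in\mathbb G\times Y$. We call $y$ the \emph{direction} of $j$. Let $h=\lceil\log(l+1)\rceil$.

\emph{The graphs.} Besides an unlabeled root, $H_u$ has vertices $a(i,x)$ and $b(i,x)$ for $0\le i\le h$ and $x\in\mathbb G$. The vertex $a(i,x)$ has the set of labels $x+Y$, and $b(i,x)$ has the label $x$. Each $b(h,x)$ also has a label $\mathit{on}$. For $j=\tuple{x,y}$, define
\[ a_i^j=a(i,x+2iy),\qquad b_i^j=b(i,x+(2i+1)y),\qquad\val_j(a^j_i)=\lfloor u_j/2^i\rfloor,\qquad\val_j(b_i^j)=\lfloor u_j/2^i\rfloor+1. \]
Two coordinates that share a vertex and a direction are equal. The edge labels are $0$ and $1$, and there are three kinds of edges.
\begin{itemize}
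\item The root has a $0$-edge to every $a(0,x)$.
\item \emph{Edges of $j$.} For $i<h$, $v\in\{a_i^j,b_i^j\}$ and $v^+\in\{a^j_{i+1},b^j_{i+1}\}$, there is an $e$-edge $v\to v^+$ if $\val_j(v^+)\le\lfloor(\val_j(v)+e)/2\rfloor$. The vertex $a^j_{i+1}$ always qualifies, and one of the two targets gives equality.
\item \emph{Extra edges.} If $i<h$, $j'\neq j$ and $b_i^{j'}=b_i^j$, then $a_i^j$ has edges with both labels to $a^{j'}_{i+1}$ and $b^{j'}_{i+1}$.
\end{itemize}
We write $\val'_j$ for the values in $H_{u'}$.

\emph{Sufficiency.} Let $u\le u'$. Let $Z$ consist of the identity and the pairs $\tuple{b_i^j,a_i^j}$ with $\val_j(b_i^j)\le\val'_j(a_i^j)$. Such pairs have $i<h$ and satisfy the label condition.

Suppose that $v,v'\in\{a_i^j,b_i^j\}$ and $\val_j(v)\le\val'_j(v')$. Then $v'$ can answer, within $Z$, every $e$-edge of $j$ that leaves $v$. An edge to $a^j_{i+1}$ is answered by the edge to $a^j_{i+1}$. An edge to $b^j_{i+1}$ is answered by the $e$-edge of $j$ whose target has the value $\lfloor(\val'_j(v')+e)/2\rfloor$.

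This settles the identity pairs, since root edges and extra edges do not depend on $u$. For a pair $\tuple{b_i^j,a_i^j}$, the remaining edges from $b_i^j$ belong to other coordinates and are answered by extra edges. So $Z$ is a simulation.

\emph{Necessity.} We show by downward induction on $i$ that, for $v,v'\in\{a_i^j,b_i^j\}$, if $v$ in $H_u$ is simulated by $v'$ in $H_{u'}$, then $\val_j(v)\le\val'_j(v')$. For $i=h$, this follows from the label $\mathit{on}$.

Let $i<h$, let $y$ be the direction of $j$, and write $a_i^j=a(i,x)$. Both $a^j_{i+1}$ and $b^j_{i+1}$ carry the label $x+3y$. Consider an edge leaving $v'$. Each label from $\mathbb G$ at its target has the following form, for some $y_3\in Y$:
\begin{itemize}
\item $x+2y_1+y_3$, if $v'=a_i^j$ and the edge belongs to a coordinate with direction $y_1$;
\item $x+y+y_2+y_3$, if $v'=b_i^j$ and the edge belongs to a coordinate with direction $y_2$;
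\item $x+y_1+y_2+y_3$ with distinct $y_1,y_2\in Y$, if it is an extra edge.
\end{itemize}
By~\eqref{eq:convex}, only edges of $j$ lead from $v'$ to the label $x+3y$. So edges of $j$ leaving $v$ must be answered by edges of $j$. The induction hypothesis now gives $\lfloor(\val_j(v)+e)/2\rfloor\le\lfloor(\val'_j(v')+e)/2\rfloor$ for $e=0,1$. Adding the two inequalities completes the induction.

Finally, $x+Y\subseteq x'+Y$ means that $Y$ is invariant under translation by $z=x-x'$. Applying~\eqref{eq:convex} to $y-z$, $y$ and $y+z$ gives $z=0$. So if one root simulates the other, each $a(0,x)$ is answered by itself. This gives $u_j\le u'_j$ for all $j$.
\end{proof}

Take $l=k$, $w=k/2$ and $C=\emptyset$, and let $\varphi(u)$ be the type of the root of $H_u$. Then (a) and (b) hold with $\sigma=k^{1+o(1)}$ and $K=k^{1+o(1)}$. The hypothesis of Lemma~\ref{lem:key} fails only by a factor $k^{o(1)}$, while its conclusion fails by a factor $k^{1-o(1)}$.

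Moreover, for polynomial $l$, the $k$ vertices $x_u$ of a hard graph can be represented by disjoint copies of the graphs $H_u$, with $k^{3/2+o(1)}$ vertices in all. Comparisons among these vertices therefore cannot prove a larger bound.

\section{Conclusions}\label{sec:conc}

For $m\le n^2$ and $l\le m/n^{1+\varepsilon}$, the smallest crisping with $s$ edge labels has size $\Theta(n\lceil\sqrt{l/s}\,\rceil)$, for simulations and for directed simulations. The factor $l$ in the crisping of~\cite{N20} can thus be moved between the alphabet and the number of vertices, but it cannot be removed from $sN^2$.

Three questions remain open.
\begin{itemize}
\item For dense graphs, fixed $s$ and $n\le l\le n^2$, we only know that the least size lies between $\Omega(n^{3/2}/\log^3n)$ and $O(n\sqrt l)$.
\item Corollary~\ref{cor:time} shows a loss of about $\sqrt l$ in $(M+N)N$ for fixed alphabets. We do not know whether the full factor $l$ is unavoidable there.
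\item Our proof does not cover reductions that apply different maps to the two graphs, or that preserve only the comparison of one designated pair of vertices.
\end{itemize}

\end{document}
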